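# Transfer from identically distributed to heterogeneous samples for symmetric statistics, with applications to resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $n$ independent observations have different distribution laws (d.l.'s). We ask when every permutation symmetric procedure that is calibrated for i.i.d. samples from all mixtures of these d.l.'s is also calibrated for the heterogeneous sample. Theorem 1 gives necessary and sufficient conditions in terms of a matrix $B$ that measures the overlap of the d.l.'s. If their $\chi^2$-distances from their average are bounded and $\|B\|\le\lambda<1$, a calibration error $\varepsilon$, uniform over the mixtures, becomes at most $C(\varepsilon^\gamma+e^{-cn})$ for every $\gamma<1-\lambda$. No exponent above $1-\lambda$ is possible (Theorem 2). Under the conditions of Theorem 1, for a regular estimator of a locally linear parameter, every symmetric resampling method that is consistent for i.i.d. data estimates the true d.l. convolved with an explicit normal d.l. (Theorem 3). No smoothness of the statistics and no limit d.l. is assumed.

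**Key words:** weakly approaching distribution laws, heterogeneous data, resampling, symmetric statistics, convolution theorem, linear regression

**AMS subject classification:** Primary 62G09; secondary 62E20, 60F05

## 1 Introduction

Most resampling methods are designed for i.i.d. observations, but they are often applied to observations with different distribution laws (d.l.'s). Belyaev and Sjöstedt-de Luna [2] introduced weakly approaching sequences of d.l.'s to treat such data, for which a limit d.l. need not exist. Their Central Limit Resampling Theorem shows that i.i.d. resampling remains consistent for sums of centered heterogeneous random variables (r.v.'s). Liu [7], Liu and Singh [8], Mammen [9] and Belyaev [1] give related results. They show in particular that unequal means make the resampling d.l. too wide. All these results use the linear, or nearly linear, form of the statistic.

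In this paper we treat all permutation symmetric statistics at once. Theorem 1 describes exactly the arrays of d.l.'s for which calibration under i.i.d. sampling from their mixtures implies calibration under heterogeneous sampling. Theorem 2 finds, under a bound on $\chi^2$-distances and a spectral gap, the sharp exponent with which accuracy is transferred. Theorem 3 shows that, for the arrays of Theorem 1, the widening known for sums occurs for every regular estimator of a locally linear parameter. It gives a necessary and sufficient condition for consistency of resampling in that setting.

The closest earlier work is that of Han and Niles-Weed [4]. They bounded the $\chi^2$-distance between a randomly permuted heterogeneous sample and an i.i.d. sample from the average d.l., and deduced contiguity. Refined bounds are in Liang and Han [6] and Han and Niles-Weed [5]. Our matrix $B$, the expansion (2) and the use of complex Gaussian r.v.'s come from [4]. Lemma 2 is a bound of the same kind, which we need degree by degree and with exceptional indices allowed. Contiguity, however, transfers only probabilities tending to 0 or 1. It does not transfer a coverage probability of 0.95, or the d.l. of an estimator. To our knowledge the transfer of such quantities for arbitrary symmetric statistics is new.

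With zero error the transfer is the classical polarization identity, whose general constant $n^n/n!$ is too large for asymptotic use. We replace it by an average over complex weights and an analytic continuation. Heuristically this solves a heat equation backwards for time $\lambda$, which explains the exponent $1-\lambda$. Three-lines arguments were used for related statistical inverse problems by Polyanskiy, Suresh and Wu [11]. Theorem 3 is modelled on the convolution theorem of Hájek [3].

We write $Q\phi$ for $\int\phi\,dQ$, $Q^n$ for the product measure, and $\mathcal L(T\mid Q^n)$ for the d.l. of $T$ under $Q^n$. For vectors, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms. For matrices, $\|\cdot\|$ and $\|\cdot\|_{HS}$ are the operator and Hilbert–Schmidt norms. Further, $\mathbf 1=(1,\dots,1)^T$, $\mathbb I$ is the identity matrix, and $(n)_k=n!/(n-k)!$. Positive constants $C,c$ may change from line to line and never depend on $n$. As in [2], $\mu_n\overset{wa}{\longleftrightarrow}\nu_n$ means that $\mu_nf-\nu_nf\to0$ for every bounded continuous $f$. If $\mu_n$ is random and each such convergence holds in probability, we write $\overset{wa(P)}{\longleftrightarrow}$.

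Our setting is the following. For each $n$ we observe independent r.v.'s $X_1,\dots,X_n$ with d.l.'s $P_1,\dots,P_n$ on an arbitrary measurable space. The space and the d.l.'s may depend on $n$, and this index is usually omitted. We put
$$\mathbf P=P_1\times\dots\times P_n,\qquad \bar P=n^{-1}\sum_iP_i,$$
and let $\mathcal M_n$ be the set of all mixtures of $P_1,\dots,P_n$. A measurable function of the sample is *symmetric* if it does not depend on the order of the observations.

## 2 Weakly approaching distribution laws of symmetric statistics

Since $P_i\le n\bar P$, we can choose bounded functions $\psi_i=dP_i/d\bar P-1$ with $\psi_i\ge-1$ and $\sum_i\psi_i=0$. Define
$$B=(B_{ij}),\qquad B_{ij}:=n^{-1}\bar P(\psi_i\psi_j).$$
This matrix is non-negative definite, $B\mathbf 1=0$, and $B+n^{-1}\mathbf 1\mathbf 1^T$ is doubly stochastic. Hence $\|B\|\le1$. In fact $\|B\|$ is the squared maximal correlation between a uniformly chosen index and the observation with that index. We use two assumptions.

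*AH*: there is $h<\infty$ such that $\|B\|_{HS}\le h$ for all $n$.

*AG*: there are $m<\infty$ and $\lambda<1$ such that, for every $n$, some set $S$ of at least $n-m$ indices gives a principal submatrix $B_S$ with $\|B_S\|\le\lambda$.

**Remark.** Suppose that the $P_i$ have densities $p_i$ with $\int\max_ip_i\le K$ and $\int\min_ip_i\ge c>0$. Then both assumptions hold. Indeed, $\operatorname{tr}B+1=\int\sum p_i^2/\sum p_i\le K$. Also, if $\sum x_i=0$ and $p_*=\min_i p_i$, the Cauchy–Schwarz inequality gives
$$x^TBx=\int\frac{(\sum x_i(p_i-p_*))^2}{\sum p_i}\le(1-c)|x|^2.\qquad\square$$

For $x\in\mathbb C^n$ put $\psi_x=\sum x_i\psi_i$, $\|x\|_B^2=x^*Bx$, and
$$Q_x:=(1+n^{-1}\psi_x)\bar P=n^{-1}\sum_i\Big(1+x_i-n^{-1}\sum_jx_j\Big)P_i. \tag{1}$$
If $x$ is real and $|x|_\infty\le1/2$, then $Q_x\in\mathcal M_n$, $Q_x\le2\bar P$, and $\chi^2(Q_x,\bar P)=\|x\|_B^2/n$.

**Definition 1** A sequence $x_n\in\mathbb R^n$ is *local* if $|x_n|_\infty\le1/2$ and $\|x_n\|_B^2=O(1+\operatorname{tr}B)$.

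When $\operatorname{tr}B$ is bounded, the $Q_{x_n}$ are the usual contiguous alternatives to $\bar P$.

A randomly permuted heterogeneous sample has density $L(y)=\frac1{n!}\sum_\pi\prod_j(1+\psi_{\pi(j)}(y_j))$ with respect to $\bar P^n$. Thus $\mathbf P\phi=\bar P^n(\phi L)$ for symmetric $\phi$. Expanding the product gives
$$L=\sum_{k=0}^nL_k,\qquad L_k=\frac1{(n)_k}\sum_{j_1<\dots<j_k}\ \sum_{i_1,\dots,i_k\text{ distinct}}\ \prod_{l=1}^k\psi_{i_l}(y_{j_l}). \tag{2}$$

For a complex function $\phi$ with $|\phi|\le1$ we put $u(x):=Q_x^n\phi$. This is a polynomial in $x$, with homogeneous parts
$$u_k(x)=\bar P^n(\phi\,\Psi_k(x)),\qquad \Psi_k(x)=n^{-k}\sum_{j_1<\dots<j_k}\prod_l\psi_x(y_{j_l}).$$
The scalar product of $\Psi_k(x)$ and $\Psi_k(z)$ in $L^2(\bar P^n)$ is $\binom nkn^{-k}(z^*Bx)^k$. In particular
$$|u_k(x)|\le\|x\|_B^k/\sqrt{k!}. \tag{3}$$

Two elementary facts will be needed. First, let $\xi$ have independent centered real coordinates with $|\xi_i|\le1$, and let $D$ be non-negative definite with $\|D\|\le1/4$. Then
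$$Ee^{\langle v,\xi\rangle}\le e^{|v|^2/2},\qquad E\exp(\xi^TD\xi)\le\det(\mathbb I-2D)^{-1/2}\le e^{2\operatorname{tr}D}. \tag{4}$$
The first bound is Hoeffding's. The second follows from it by integrating over $v\sim N(0,2D)$. Second, every homogeneous polynomial $F$ of degree $k$ on $\mathbb C^n$ satisfies
$$F(z)=\frac{2^k}{2\pi}\int_0^{2\pi}e^{-ik\vartheta}F(\operatorname{Re}(e^{i\vartheta}z))\,d\vartheta, \tag{5}$$
because $\operatorname{Re}(e^{i\vartheta}z)=(e^{i\vartheta}z+e^{-i\vartheta}\bar z)/2$.

We first show that the terms of (2) decrease geometrically. Fix a smooth function $\chi:\mathbb C\to[0,1]$, equal to 1 for $|w|\le1/4$ and to 0 for $|w|\ge1/2$. Define
$$H(w):=\chi(w)\big(\log|1+w|^2-2\operatorname{Re}w\big)+(1-\chi(w))|w|^2.$$
Then
$$|1+w|^2\le e^{2\operatorname{Re}w+H(w)},\qquad H(w)\le|w|^2.$$
The second and third derivatives of $H$ are bounded, and $\nabla H(0)=0$. Since $H$ is harmonic near 0, we also have $|\Delta H(w)|\le C|w|^2$.

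**Lemma 1** *Let $\zeta$ be a centered circular complex Gaussian vector with real covariance matrix $\Sigma=E\zeta\zeta^*$. Suppose that $\|\Sigma\|_{HS}\le h$, $1\le p\le2$ and $p\|\Sigma\|\le\mu<1$. Then $E\exp(p\sum_iH(\zeta_i))$ is bounded by a constant depending only on $h$ and $\mu$.*

**Proof.** Let $\eta>0$ be small. Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ contains the eigenvalues above $\eta$. Correspondingly write $\zeta=v+\omega$ with independent terms, where
$$\omega=(\Sigma''/2)^{1/2}(g_1+ig_2)$$
and $g=(g_1,g_2)$ is a standard real Gaussian vector. Condition on $v$ and put $F(g)=p\sum_i H(v_i+\omega_i)$. In this proof $C$ is absolute.

Let $s_i=\Sigma''_{ii}\le\eta$. The heat equation and the bound on $\Delta H$ give
$$EH(v_i+\omega_i)\le|v_i|^2+Cs_i(|v_i|^2+s_i).$$
Hence $EF\le(p+C\eta)|v|^2+Ch^2$.

Let $\Gamma(g)$ be the value of $|\nabla F(g)|$ when $v=0$. Since $\nabla H$ is Lipschitz, $|\nabla F|\le\Gamma+C\sqrt\eta\,|v|$, and $\Gamma$ has Lipschitz constant at most $C\eta$. With $\partial_1,\partial_2$ the partial derivatives in the plane,
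$$E\Gamma^2=\frac{p^2}2\sum_{a=1}^2\sum_{i,j}\Sigma''_{ij}\,E\big(\partial_aH(\omega_i)\,\partial_aH(\omega_j)\big).$$
The Gaussian covariance identity bounds the covariance of the two factors by $C|\Sigma''_{ij}|$. Taylor's formula gives $|E\partial_aH(\omega_i)|\le Cs_i$. Therefore $E\Gamma^2\le Ch^2$.

We now apply the Maurey–Pisier inequality $Ee^{F-EF}\le E\exp(\pi^2|\nabla F|^2/8)$, see [10]. We have $\Gamma^2\le2E\Gamma^2+2(\Gamma-E\Gamma)^2$. For small $\eta$, Gaussian concentration gives $E\exp(\pi^2(\Gamma-E\Gamma)^2/2)\le2$. It follows that
$$E(e^F\mid v)\le2\exp\big((p+C\eta)|v|^2+Ch^2\big).$$
Choose $\eta$ so that also $(p+C\eta)\|\Sigma\|\le(1+\mu)/2$. The rank of $\Sigma'$ is at most $h^2/\eta^2$, so
$$Ee^{(p+C\eta)|v|^2}\le(2/(1-\mu))^{h^2/\eta^2}.\qquad\square$$

From now on $a_k:=n^k/(n)_k$.

**Lemma 2** *Under AH and AG there are $C<\infty$ and $\rho<1$, depending only on $h,m,\lambda$, such that $\|L_k\|_{L^2(\bar P^n)}\le C\rho^k$ for all $k\le n$.*

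**Proof.** Let $\sigma_k$ be the sum of the permanents of all $k\times k$ submatrices of $B$. Terms of (2) with different sets $\{j_1,\dots,j_k\}$ are orthogonal, and this gives $\|L_k\|^2=a_k\sigma_k$.

Let $\zeta$ be circular Gaussian with covariance $B$. Then $\sum\zeta_i=0$, and Wick's formula yields
$$\sum_kr^{2(n-k)}t^{2k}\sigma_k=E\prod_i|r+t\zeta_i|^2,\qquad r,t\ge0. \tag{6}$$
Fix $t,p\in(1,2]$ with $pt^2\lambda<1$. The r.v.
$$J=\prod_{i\notin S}(1+t|\zeta_i|)^2e^{2t|\zeta_i|}$$
has moments of all orders, bounded uniformly in $n$. Note also that $|\sum_{i\in S}\zeta_i|\le\sum_{i\notin S}|\zeta_i|$.

For $r=1$ the product in (6) is at most $J\exp(\sum_{i\in S}H(t\zeta_i))$. Hölder's inequality and Lemma 1 give $t^{2k}\sigma_k\le C$. Thus
$$\|L_k\|^2\le Ca_kt^{-2k}. \tag{7}$$

Next take $r^2=1-k/n$ and apply $s\le e^{s-1}$ to each factor with $i\in S$. The product in (6) is then at most $J\exp(m-k+t^2\sum_{i\in S}|\zeta_i|^2)$. Since $\operatorname{tr}B\le h\sqrt n$,
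$$E\exp\Big(pt^2\sum_{i\in S}|\zeta_i|^2\Big)=\det(\mathbb I-pt^2B_S)^{-1}\le e^{C\sqrt n}.$$
By Hölder's inequality, $(1-k/n)^{n-k}t^{2k}\sigma_k\le Ce^{-k+C\sqrt n}$, where $0^0=1$. The sequence $j!e^j/j^j$ is increasing, so $a_k\le e^k(1-k/n)^{n-k}$. Hence
$$\|L_k\|^2\le Ce^{C\sqrt n}t^{-2k}. \tag{8}$$

For $k\le n^{3/4}$ use (7) and $a_k\le(1-n^{-1/4})^{-k}$. For larger $k$ use (8) and $\sqrt n\le kn^{-1/4}$. In both cases $\|L_k\|^2\le Ct^{-k}$ for all sufficiently large $n$. The remaining $n$ are covered by $0\le L\le n^n$ and the orthogonality of the $L_k$. $\square$

The next lemma expresses heterogeneous sampling through i.i.d. sampling from complex mixtures. For Theorem 2 it is essential that $E|Z|^2$ can be brought close to $|EZ^2|=1$.

**Lemma 3** *For each $0<\delta\le1$ there is a complex r.v. $Z$ with*
$$|Z|\le M:=32/\delta,\qquad EZ=0,\qquad EZ^2=-1,\qquad E|Z|^2=1+\delta,$$
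*such that a vector $\mathbf Z$ of $n$ independent copies of $Z$ satisfies*
$$\bar P^n(\phi L_k)=a_k\,Eu_k(\mathbf Z),\qquad 0\le k\le n. \tag{9}$$

**Proof.** Let $\theta=32/M^3$ and $b=(1-\theta)^{-1/2}\le\sqrt2$. For $k\ge1$ define the real numbers
$$d_k=(-1)^k(1-k)-(1-\theta)\big((ib)^k+(-ib)^k\big)/2.$$
Then $d_1=d_2=0$ and $|d_k|\le2^k$.

Let $Z$ take each of the values $\pm ib$ with probability $(1-\theta)/2$. With probability $\theta$ let $Z=Me^{i\vartheta}$, where $\vartheta$ has the density
$$\frac1{2\pi}\Big(1+\frac2\theta\sum_{k\ge3}d_kM^{-k}\cos k\vartheta\Big).$$
This function is non-negative, because $\sum_{k\ge3}(2/M)^k\le16/M^3=\theta/2$. We obtain $E|Z|^2=1+\theta M^2=1+\delta$ and $EZ^k=(-1)^k(1-k)$ for all $k$.

The last identities say that $E(1+Z)=1$ and $E(1+Z)^k=0$ for $k\ge2$. Since $\psi_{\mathbf Z}=\sum_i(1+Z_i)\psi_i$, only distinct indices survive in $E\prod_l\psi_{\mathbf Z}(y_{j_l})$. Comparison with (2) gives $a_kE\Psi_k(\mathbf Z)=L_k$, and (9) follows. $\square$

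**Lemma 4** *Assume AH and AG. Let $\phi_n$ be symmetric, $|\phi_n|\le1$, and let $f_n\in\mathbb C$, $|f_n|\le1$. Let $\beta_n\in\mathbb R^n$ satisfy $|\beta_n|=O(1)$ and $|\beta_n|_\infty\to0$. If*
$$Q_{x_n}^n\phi_n-f_ne^{i\langle\beta_n,x_n\rangle}\to0$$
*for every local sequence $(x_n)$, then $\mathbf P\phi_n-f_ne^{|\beta_n|^2/2}\to0$.*

**Proof.** For each fixed $A$, the assumed convergence is uniform over real $x$ with $|x|_\infty\le1/2$ and $\|x\|_B^2\le A(1+\operatorname{tr}B)$. Passing to subsequences, we may suppose that $f_n\to f$ and $|\beta_n|^2\to v$.

Take $\mathbf Z$ from Lemma 3 with $\delta=1$. For fixed $\vartheta$ put $\xi=\operatorname{Re}(e^{i\vartheta}\mathbf Z)/M$. Its coordinates are i.i.d., centered and bounded by 1, with variance
$$s_\vartheta=(2-\cos2\vartheta)/(2M^2).$$
Since $E\|\xi\|_B^2\le\operatorname{tr}B$, Markov's inequality and the central limit theorem give
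$$Eu(t\xi)\to f\exp(-t^2s_\vartheta v/2),\qquad -1/2\le t\le1/2. \tag{10}$$

Let $\xi'$ be an independent copy of $\xi$. The numbers $E(\xi^TB\xi')^k=|E(B^{1/2}\xi)^{\otimes k}|^2$ are non-negative, and
$$|Eu_k(\xi)|^2\le\|E\Psi_k(\xi)\|^2\le E(\xi^TB\xi')^k/k!.$$
Hence, by (4),
$$\sum_k2^{-k}|Eu_k(\xi)|^2\le Ee^{\xi^TB\xi'/2}\le Ee^{|B\xi|^2/8}\le e^{h^2/4}. \tag{11}$$

So the polynomials $t\mapsto Eu(t\xi)$ are uniformly bounded in the complex disc $|t|\le1/2$. By Vitali's theorem and (10), their coefficients converge. The limit of $Eu_k(\xi)$ is 0 for odd $k$ and $f(-s_\vartheta v/2)^j/j!$ for $k=2j$.

The coefficient of $e^{2ij\vartheta}$ in $s_\vartheta^j$ is $(-4M^2)^{-j}$. Formula (5), with dominated convergence justified by (11), now shows that $Eu_k(\mathbf Z)$ tends to 0 for odd $k$ and to $f(v/2)^j/j!$ for $k=2j$.

For fixed $k$ we have $a_k\to1$. By (9), the numbers $\bar P^n(\phi_nL_k)$ therefore have the same limits. Lemma 2 allows us to sum over $k$, and we obtain $\mathbf P\phi_n\to fe^{v/2}$. $\square$

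**Theorem 1 (Transfer theorem)** *The following statements are equivalent.*

*(i) For all symmetric $\phi_n$ with $|\phi_n|\le1$, the relation $\sup_{Q\in\mathcal M_n}|Q^n\phi_n|\to0$ implies $\mathbf P\phi_n\to0$.*

*(ii) For all symmetric real statistics $T_n$ and all d.l.'s $\mu_n$: if $\mathcal L(T_n\mid Q_n^n)\overset{wa}{\longleftrightarrow}\mu_n$ for every sequence $Q_n\in\mathcal M_n$, then $\mathcal L(T_n\mid\mathbf P)\overset{wa}{\longleftrightarrow}\mu_n$.*

*(iii) For all symmetric events $E_n$, the relation $\bar P^n(E_n)\to0$ implies $\mathbf P(E_n)\to0$.*

*(iv) Assumptions AH and AG hold.*

**Proof.** *(iv) implies (i).* This is Lemma 4 with $f_n=0$ and $\beta_n=0$.

*(i) implies (ii).* For bounded continuous $f$, apply (i) to a constant multiple of $f(T_n)-\mu_nf$.

*(ii) implies (iii).* We use an inequality known from the theory of $k$-sample e-variables [12]. For $Q\in\mathcal M_n$,
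$$Q^nL=\prod_iQ(1+\psi_i)\le1,$$
since the factors are non-negative and have arithmetic mean 1. If $t_n\to\infty$, the indicator of $\{L>t_n\}$ therefore tends to 0 in probability under every sequence $Q_n^n$. By (ii), $\mathbf P(L>t_n)\to0$. Finally,
$$\mathbf P(E_n)\le t_n\bar P^n(E_n)+\mathbf P(L>t_n),$$
and we can let $t_n$ increase slowly enough for both terms to vanish.

*(iii) implies AH.* Put $h_n=\|B\|_{HS}$ and
$$q(y,y')=n^{-2}\sum_i\psi_i(y)\psi_i(y'),\qquad W=\sum_{j\ne l}q(X_j,X_l).$$
We have $\bar Pq(y,\cdot)=0$ and $(\bar P\times\bar P)q^2=h_n^2/n^2$. Under $\bar P^n$, therefore, $W$ has mean 0 and variance at most $2h_n^2$.

Since $(P_j\times P_l)q=(B^2)_{jl}$ and $B\mathbf 1=0$, the mean of $W$ under $\mathbf P$ is $-h_n^2$. Moreover $\sum_{l\ne j}P_lq(y,\cdot)=-P_jq(y,\cdot)$. Hoeffding's decomposition then bounds the variance of $W$ under $\mathbf P$ by
$$4\sum_j(P_j\times P_j)q^2+2\sum_{j\ne l}(P_j\times P_l)q^2\le4h_n^2.$$
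If $h_n\to\infty$ along a subsequence, Chebyshev's inequality shows that the events $\{W\le-h_n^2/2\}$ contradict (iii).

*(iii) and AH imply AG.* Suppose that AG fails. Then for each integer $r$ there is $n>r$ such that $\|B_S\|>1-1/r$ whenever $|S|\ge n-r$.

For this $n$, let $\Pi$ be the spectral projection of $B$ for the eigenvalues in $[1/2,1]$. Its trace is at most $4h^2$. So the set $S=\{i:\Pi_{ii}\le4h^2/r\}$ omits at most $r$ indices. Take a unit vector $v$ supported on $S$ with $v^TBv>1-1/r$, and put $w=\Pi v$. Then
$$|v-w|^2\le2v^T(\mathbb I-B)v\le2/r.$$
On $S$ we have $w_i^2\le\Pi_{ii}$, and off $S$ we have $w_i^2\le2/r$. Thus, as $r\to\infty$,
$$|w|_\infty\to0,\qquad |w|\to1,\qquad w^TBw\to1.$$
Also $\sum w_i=0$.

The function $f=n^{-1}\sum_iw_i(1+\psi_i)$ satisfies $|f|\le|w|_\infty$, $\bar Pf=0$ and $n\bar Pf^2=w^TBw$. Hence $\sum_jf(X_j)$ is asymptotically standard normal under $\bar P^n$. Under $\mathbf P$ this sum has mean 0. Since $P_if=(Bw)_i$, its variance is at most
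$$\sum_iP_i(f-w_i)^2=|w|^2-w^TBw\to0.$$
The events $\{|\sum_j f(X_j)|\le\tau_r\}$, with $\tau_r\to0$ slowly enough, contradict (iii). $\square$

**Remark.** Calibration under each $P_i^n$ is not enough; the mixtures are needed. Let half of the $P_i$ be $N(0,1)$ and half be $N(0,4)$, so that AH and AG hold. A test of normality based on the sample kurtosis has exact level under each $P_i^n$. Under $\mathbf P$ it rejects with probability tending to 1. $\square$

We now determine how much accuracy can be lost in the transfer.

**Theorem 2 (The sharp exponent of transfer)** *Let $0<\lambda<1$. Assume that $\|B\|\le\lambda$ and $\chi^2(P_i,\bar P)\le K$ for all $i$.*

*(i) For every $0<\gamma<1-\lambda$ there are $C,c>0$, depending only on $K,\lambda,\gamma$, such that for all $n$ and all symmetric $\phi$ with $|\phi|\le1$,*
$$|\mathbf P\phi|\le C(\varepsilon^\gamma+e^{-cn}),\qquad \varepsilon:=\sup\{|Q^n\phi|:Q\in\mathcal M_n,\ Q\le2\bar P\}. \tag{12}$$

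*(ii) For $\gamma>1-\lambda$ no such constants exist, even for two-valued observations with $K=1$, and even if the supremum is taken over all of $\mathcal M_n$.*

**Proof.** (i) The assumptions give $B_{ii}\le K/n$ and $\|B\|_{HS}^2\le\operatorname{tr}B\le K$. So Lemma 2 applies.

We choose constants in the following order. Fix $\kappa\in(\lambda,1-\gamma)$. Then fix $\delta\in(0,1/4]$ such that
$$(1-\delta)(1-\delta-\kappa)\ge\gamma,\qquad (1+\delta)(1+2\delta)\lambda<(1-\delta)^5\kappa. \tag{13}$$
Take $Z$ and $M$ from Lemma 3. Consider the disc $|t|<\varrho$ slit along the segment $[-1/(8M),1/(8M)]$. Choose $\varrho>4$ so large that the harmonic measure of the outer circle is at most $\delta$ wherever $|t|\le4$. Put
$$A=\varrho^2+1/\kappa,\qquad \eta=\big(16A(1+1/\delta)M^2\big)^{-1},\qquad X=\tfrac12\delta\eta\sqrt{n/K}.$$
Below, $\varepsilon$ is used only as an upper bound for $|u|$ on the real cube $|x|_\infty\le1/2$. We may therefore increase it and assume that $e^{-\delta X^2/2}\le\varepsilon<1$. This only adds a term $Ce^{-cn}$ to the result.

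Let $\Pi$ be the spectral projection of $B$ for the eigenvalues above $\eta$, and let $\mathcal E\subset\mathbb R^n$ be its range. Then $\dim\mathcal E\le K/\eta$ and $\mathcal E\perp\mathbf 1$. Write $\Pi z=Bz'$ with $z'=\Pi z'$. The Cauchy–Schwarz inequality gives $|(Bz')_i|\le\sqrt{B_{ii}}\,\|z'\|_B$, and so
$$|\Pi z|_\infty\le\eta^{-1}\sqrt{K/n}\,\|\Pi z\|_B,\qquad z\in\mathbb C^n. \tag{14}$$

*Step 1: growth of $u$.* Let $p,q\in\mathcal E$ with $|p|_\infty\le\delta$, and let $w\in\mathbb C^n$ with $\Pi w=0$. We claim that
$$|u(p+iq+w)|\le\exp\Big(\frac{\|q\|_B^2+\|w\|_B^2}{2(1-\delta)}\Big). \tag{15}$$
The function $g=1+\psi_p/n=n^{-1}\sum_i(1+p_i)(1+\psi_i)$ is at least $1-\delta$. With $f=\psi_{iq+w}/n$ we have
$$|g+f|\le\frac{g^2+|g+f|^2}{2g}=g+\operatorname{Re}f+\frac{|f|^2}{2g}.$$
Here $\bar Pg=1$, $\bar Pf=0$ and $\bar P|f|^2=(\|q\|_B^2+\|w\|_B^2)/n$. The left side of (15) is at most $(\bar P|g+f|)^n$, and the claim follows.

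*Step 2: continuation in the directions of small eigenvalues.* Suppose in addition that $|w|_\infty\le2M$. Then
$$|u(p+w)|\le2\varepsilon^{1-\delta}e^{A\|w\|_B^2}. \tag{16}$$
To see this, consider $F(t)=u(p+t\operatorname{Re}(e^{i\vartheta}w))$. On the slit we have $|F|\le\varepsilon$. By (15), $|F|\le e^{A\|w\|_B^2}$ on the circle $|t|=\varrho$. The two-constants theorem gives $|F(t)|\le\varepsilon^{1-\delta}e^{A\|w\|_B^2}$ for $|t|\le4$.

The $k$th Taylor coefficient of $F$ is thus at most $4^{-k}$ times this bound. By (5), the part of degree $k$ of $u(p+\cdot)$, evaluated at $w$, is at most $2^{-k}$ times the bound. Summation over $k$ gives (16).

*Step 3: continuation in the directions of large eigenvalues.* For $|p|_\infty\le\delta/2$, $q\in\mathcal E$, and $w$ as in Step 2, we show that
$$|u(p+iq+w)|\le2\varepsilon^\gamma\exp\Big(\frac{\|q\|_B^2}{2\kappa(1-\delta)}+A\|w\|_B^2\Big). \tag{17}$$
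By (16) we may assume that $q\ne0$. Put
$$s=\|q\|_B/\sqrt{1-\delta},\qquad \Lambda=(1-\delta)\log(1/\varepsilon),\qquad Y=\sqrt{2\Lambda},$$
$$G(z)=\tfrac12e^{-A\|w\|_B^2}\,u(p+zq/s+w),\qquad z=x+iy\in\mathbb C.$$
For $|x|\le X$, (14) gives $|p+xq/s|_\infty\le\delta$. Hence (15) and (16) yield
$$\log|G(x+iy)|\le y^2/2,\qquad \log|G(x)|\le-\Lambda.$$
Consequently the harmonic function
$$-\Lambda+Yy+\Lambda X^{-2}(x^2+Y^2-y^2)$$
dominates $\log|G|$ on all four sides of the rectangle $|x|\le X$, $0\le y\le Y$. By the maximum principle it does so inside.

Our lower bound on $\varepsilon$ gives $Y^2\le\delta X^2$. For $s\le Y$ we therefore obtain
$$\log|G(is)|\le-(1-\delta)\Lambda+Ys\le-(1-\delta-\kappa)\Lambda+s^2/(2\kappa).$$
For $s>Y$ we have directly
$$\log|G(is)|\le s^2/2\le-(1-\kappa)\Lambda+s^2/(2\kappa).$$
Together with the first relation in (13), this proves (17).

*Step 4: averaging over the weights.* Let $R$ be independent of $\mathbf Z$, with $nR$ gamma distributed with shape $n+1$ and scale 1. Then $ER^{-k}=a_k$ for $k\le n$. With $\mathbf z=\mathbf Z/R$, (9) becomes
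$$\bar P^n(\phi L_k)=Eu_k(\mathbf z). \tag{18}$$

For a unit vector $v\in\mathcal E+i\mathcal E$, the r.v. $\operatorname{Re}(v^*B^{1/2}\mathbf Z)$ is a sum of independent centered terms, each bounded by $M\sqrt{K/n}$. Its variance is at most $(1+\delta)\lambda$. Apply Bernstein's inequality at each point of a $\delta$-net of such vectors; the size of the net does not depend on $n$. For sufficiently small $c_0>0$ this gives
$$P(\|\Pi\mathbf Z\|_B>s)\le C\exp\Big(-\frac{(1-\delta)^2s^2}{2(1+2\delta)\lambda}\Big),\qquad 0\le s\le\sqrt{c_0n}. \tag{19}$$

Define the event
$$\Omega=\{R\ge1-\delta,\ \|\Pi\mathbf Z\|_B^2\le c_0n\}.$$
By (19) and the lower tail bound for the gamma d.l., $P(\Omega^c)\le Ce^{-c_1n}$ for some $c_1>0$. If $c_0$ is small enough, (14) shows that $|\Pi\mathbf z|_\infty\le\delta/2$ and $|(\mathbb I-\Pi)\mathbf z|_\infty\le2M$ on $\Omega$. So by (17), on $\Omega$,
$$|u(\mathbf z)|\le2\varepsilon^\gamma D,\qquad D:=\exp\Big(\frac{\|\Pi\mathbf Z\|_B^2}{2\kappa(1-\delta)^3}+2A\|(\mathbb I-\Pi)\mathbf Z\|_B^2\Big).$$

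We have $E(D;\Omega)\le C$. Indeed, apply Hölder's inequality with exponents $1+\delta$ and $1+1/\delta$ to the two factors of $D$. The first expectation, restricted to $\Omega$, is bounded by (19) and the second relation in (13). For the second expectation, separate the real and imaginary parts of $\mathbf Z/M$ by the Cauchy–Schwarz inequality. Then use (4) with the matrix $(\mathbb I-\Pi)B/(4\eta)$.

Let $N\le n/4$. By (3) and the Cauchy–Schwarz inequality, on $\Omega$,
$$\sum_{k>N}|u_k(\mathbf z)|\le C\kappa^{N/2}e^{\|\mathbf z\|_B^2/(2\kappa)}\le C\kappa^{N/2}D.$$
From (4) we also get $E\exp(\|\mathbf Z\|_B^2/(8M^2))\le C$. Since $ER^{-2k}=a_{2k}\le4^k$ for $k\le N$, (3) gives $E|u_k(\mathbf z)|^2\le C(6M)^{2k}$ for these $k$.

Use Lemma 2 for $k>N$. For $k\le N$ use (18), splitting the expectation between $\Omega$ and $\Omega^c$. We obtain
$$|\mathbf P\phi|\le C\rho^N+C\varepsilon^\gamma+C\kappa^{N/2}+C(6M)^Ne^{-c_1n/2}.$$
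The choice $N=\lfloor c_2n\rfloor$, with $c_2>0$ small, proves (12).

(ii) Let $n$ be even and $X_i\in\{-1,1\}$. Let half of the $X_i$ have mean $\sqrt\lambda$ and half have mean $-\sqrt\lambda$. Then $\psi_i(y)=\pm\sqrt\lambda\,y$, so $\|B\|=\lambda$ and $\chi^2(P_i,\bar P)=\lambda$. For $a,\omega>0$ put
$$U=n^{-1/2}\sum_i X_i,\qquad \phi=e^{-aU^2/2}\cos(\omega U).$$
For a $N(b,\sigma^2)$ variable in place of $U$, the mean of $\phi$ is the real part of
$$(1+a\sigma^2)^{-1/2}\exp\Big(\frac{-ab^2+2i\omega b-\omega^2\sigma^2}{2(1+a\sigma^2)}\Big).$$

Consider i.i.d. sampling from any sequence of mixtures. Along subsequences, either $U$ converges in d.l. to some $N(b,1)$, or $|U|\to\infty$ in probability. Hence
$$\limsup_n\sup_{Q\in\mathcal M_n}|Q^n\phi|\le\exp\big(-\omega^2/(2(1+a))\big).$$
Under $\mathbf P$ the limit d.l. of $U$ is $N(0,1-\lambda)$, so
$$\lim_n\mathbf P\phi\ge(1+a)^{-1/2}\exp\big(-(1-\lambda)\omega^2/2\big).$$
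If $\gamma>1-\lambda$, choose $a$ with $\gamma/(1+a)>1-\lambda$. Letting $n\to\infty$ and then $\omega\to\infty$ contradicts (12). $\square$

In Theorems 1 and 2 the quantity to be transferred is nearly the same for all mixtures. We now allow a parameter to vary with the mixture. Let $T_n$ be symmetric statistics with values in $\mathbb R^d$, where $d$ is fixed. Let $\theta_n:\mathcal M_n\to\mathbb R^d$ be the parameter. Normalizing constants are included in $T_n$ and $\theta_n$. Put
$$\mu_n=\mathcal L(T_n-\theta_n(\bar P)\mid\bar P^n),\qquad \nu_n=\mathcal L(T_n-\theta_n(\bar P)\mid\mathbf P).$$
The next two assumptions concern i.i.d. sampling only.

*AR* (regularity): $(\mu_n)$ is uniformly tight, and for every local sequence
$$\mathcal L(T_n-\theta_n(Q_{x_n})\mid Q_{x_n}^n)\overset{wa}{\longleftrightarrow}\mu_n.$$

*AD* (local linearity): there are $b_{in}\in\mathbb R^d$ with $\max_i|b_{in}|\to0$ and $\sum_i|b_{in}|^2=O(1)$ such that, for every local sequence,
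$$\theta_n(Q_{x_n})-\theta_n(\bar P)-\sum_ix_{in}b_{in}\to0.$$

**Theorem 3 (Convolution theorem for heterogeneous samples)** *Assume AH, AG, AR and AD, and put $V_n=\sum_ib_{in}b_{in}^T$. Then*
$$\nu_n*N(0,V_n)\overset{wa}{\longleftrightarrow}\mu_n. \tag{20}$$
*Let $\mu_n^*$ be any random d.l. that depends symmetrically on the sample and satisfies $\mu_n^*\overset{wa(P)}{\longleftrightarrow}\mu_n$ under $\bar P^n$. Then, under $\mathbf P$,*
$$\mu_n^*\overset{wa(P)}{\longleftrightarrow}\nu_n*N(0,V_n). \tag{21}$$
*Moreover, $\mu_n^*\overset{wa(P)}{\longleftrightarrow}\nu_n$ under $\mathbf P$ if and only if $V_n\to0$.*

**Proof.** Let $\hat\mu_n$ and $\hat\nu_n$ be the characteristic functions. Fix $s\in\mathbb R^d$ and take
$$\phi_n=\exp\big(i\langle s,T_n-\theta_n(\bar P)\rangle\big),\qquad f_n=\hat\mu_n(s),\qquad \beta_n=(\langle s,b_{jn}\rangle)_{j\le n}.$$
Assumptions AR and AD give the hypothesis of Lemma 4. Therefore
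$$\hat\nu_n(s)-\hat\mu_n(s)\,e^{s^TV_ns/2}\to0. \tag{22}$$
Multiply by $e^{-s^TV_ns/2}$. Since $(\mu_n)$ is uniformly tight, the continuity theorem for weakly approaching sequences [2] gives (20). In $\mathbb R^d$ that theorem follows by applying Lévy's theorem along weakly convergent subsequences of $(\mu_n)$.

For bounded continuous $f$ and $\tau>0$, the events $\{|\mu_n^*f-\mu_nf|>\tau\}$ are symmetric. By Theorem 1(iii), their $\mathbf P$-probabilities tend to 0. Together with (20) this proves (21).

It follows that $\mu_n^*$ is consistent for $\nu_n$ exactly when $\nu_n\overset{wa}{\longleftrightarrow}\mu_n$. By (22) and the continuity theorem, this means that
$$\hat\mu_n(s)\big(e^{s^TV_ns/2}-1\big)\to0\quad\text{for all } s.$$
Tightness gives $|\hat\mu_n(s)|\ge1/2$ in a fixed neighbourhood of 0. So the condition is equivalent to $V_n\to0$. $\square$

**Remark.** The matrix $V_n$ depends on the parameter, but not on the estimator or the resampling method. For the mean, $\theta_n(Q)=\sqrt n\int y\,dQ$, it is the empirical covariance matrix of the means $EX_i$. This is the excess variance known from [7] and [8]. In Theorem 3, however, $T_n$ need not be asymptotically linear or normal.

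We can take $V_n=0$ if $\theta_n$ is constant on $\mathcal M_n$. We can also do so if $\operatorname{tr}B$ is bounded and $\theta_n=r_n\theta$, where $r_n=o(\sqrt n)$ and $|\theta(Q)-\theta(\bar P)|^2\le C\chi^2(Q,\bar P)$. So heterogeneity has no first order effect on regular estimators of such parameters that converge more slowly than $n^{-1/2}$. $\square$

We finish with confidence sets and heteroscedastic linear regression.

**Corollary 1** *Let $\mathcal P_n$ be a convex set of d.l.'s that contains $P_1,\dots,P_n$ and on which a parameter has the common value $\beta_0$. Let $\mathcal C_n$ be a confidence set that depends symmetrically on the sample, and suppose that*
$$\varepsilon_n:=\sup_{Q\in\mathcal P_n}|Q^n(\beta_0\in\mathcal C_n)-(1-\alpha)|\to0.$$
*Under AH and AG we have $\mathbf P(\beta_0\in\mathcal C_n)\to1-\alpha$. Under the assumptions of Theorem 2, the error is $O(\varepsilon_n^\gamma+e^{-cn})$ for every $0<\gamma<1-\lambda$.*

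**Proof.** Apply Theorems 1 and 2 to $\phi_n=I(\beta_0\in\mathcal C_n)-(1-\alpha)$. If $\mathcal C_n$ uses simulation, replace the indicator by its conditional expectation given the sample. $\square$

Let $X_i=(\mathbf x_i,Y_i)$ with $Y_i=\mathbf x_i^T\beta_0+W_i$. The d.l. of the factors $\mathbf x_i$ and the conditional d.l. of the error $W_i$ may both change with $i$. The number of factors may change with $n$. Each of the conditions $E(W\mid\mathbf x)=0$ and $P(W\le0\mid\mathbf x)=1/2$ is linear in the d.l. of the pair. So are upper bounds on moments and lower bounds on $E\mathbf x\mathbf x^T$. Models defined by such conditions are convex.

Under AH and AG, Corollary 1 thus extends to heterogeneous pairs any symmetric confidence procedure that is uniformly calibrated over such a model for i.i.d. pairs. No new analysis of the procedure is required. If the ratios of the densities of the $P_i$ are bounded by $K$, Theorem 2 applies with $\lambda=1-1/K$. An i.i.d. coverage error $O(n^{-r})$ then becomes $O(n^{-\gamma r})$ for every $\gamma<1/K$.

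**Note.** Some overlap of the d.l.'s cannot be avoided. For a fixed design with distinct points, the d.l.'s of the pairs are mutually singular and $B=\mathbb I-n^{-1}\mathbf 1\mathbf 1^T$. By Theorem 1, some symmetric procedures then fail to transfer. Our results therefore do not contain the theorems of [2] on sums and fixed designs, which need no overlap but treat linear statistics. If a statistic depends only on transformed observations, it is enough to check AH and AG for the transformed d.l.'s.
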